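# Towards Optimal Orthogonal Experts: Top-$k$ Routing and the Mallat–Zeitouni Conjecture

Claude

*Autonomous unpublished manuscript*

## Abstract

When the experts of a Mixture-of-Experts (MoE) layer are orthonormal, Top-$k$ selection solves the sparse reconstruction problem exactly. This leaves open which orthonormal experts are best. For Gaussian targets, Mallat and Zeitouni conjectured in 2011 that the principal components are optimal for every budget $k$. We prove two main results. First, the conjecture holds **for every covariance up to two experts**: Top-$(k+2)$ routing on the principal components is at least as accurate as any router, on any orthonormal dictionary, that activates $k$ experts on average. Second, the conjecture holds **exactly**, in every dimension, once $k$ exceeds a fixed polynomial in the condition number. It also holds for all $k$ when the dimension is large in terms of the condition number, or when the condition number is below an absolute constant greater than one. In these ranges, eigenbases are the only optimal dictionaries. The exact conjecture for arbitrary covariances is not settled here.

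## 1. Introduction

Sparse MoE layers hold many experts and evaluate only a few for each token (Shazeer et al., 2017; Fedus et al., 2022). Their accuracy depends both on the router and on the experts available to it. Su and Liu (2026) study this interaction through sparse subset selection. They observe that the general problem is NP-hard, whereas ranking by absolute correlation is optimal on an orthonormal dictionary. On this basis they argue for learning representations that are easy to route.

Orthogonality alone does not specify such a representation. All orthonormal dictionaries admit the same optimal routing rule, but their errors can differ greatly. If every token must use the same $k$ experts, the best choice is given by principal component analysis (PCA). Once the selection depends on the token, the usual argument for PCA breaks down. Two questions follow:

***Which orthonormal experts minimize the error of Top-$k$ routing?***

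***How much can be gained by rotating the experts, or by letting the number of active experts vary between tokens?***

For Gaussian targets, the first question is a conjecture of Mallat and Zeitouni (2011), listed as Open Problem 1.1 by Bandeira (2015). It states that the PCA basis, also called the Karhunen–Loève basis, is optimal. Mallat and Zeitouni proved the case $k=1$ using the inequality of Šidák (1967). A natural plan for larger $k$ is to replace the coefficients by independent ones with the same variances. An example of van Handel shows that this replacement can increase the error (see Litvak and Tikhomirov, 2018). The general results known to us are approximate. Litvak and Tikhomirov (2018) proved the conjecture up to an absolute constant factor in the error. Gao, Ji and Liu (2026) proved it up to a factor $1+O(k^{-1/2})$ in the retained energy, using a threshold relaxation and the correlation gap.

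We approach the conjecture from two perspectives. From the budget perspective (Section 3), we show that **two additional experts** compensate for every rotation and every adaptive allocation of the budget, whatever the dimension and the spectrum. In particular, the retained-energy factor improves to $1+2/k$.

From the decoupling perspective (Section 4), we accept that correlations can help a competing basis, and we bound how much. The advantage they provide is at most of **third order** in the off-diagonal covariances. The advantage that PCA draws from its more unequal variances is of **second order**. Comparing the two proves the **exact conjecture** in the ranges stated in the abstract (Section 5). To our knowledge, these are the first exact results for intermediate budgets that apply to all orthonormal bases and to an open set of covariances in every dimension.

## 2. Preliminaries

This section fixes the model and states the conjecture. Throughout, $g,g_1,g_2,\dots$ are independent standard normal variables with density $\varphi$, and logarithms are natural.

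### 2.1 Orthogonal Experts

Let the target be $\mathbf y\sim N(0,\mathbf K)$ in $\mathbb R^d$, where $d\ge2$. Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $\mathbf K$, and put $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$.

An orthonormal dictionary is an orthogonal matrix $\mathbf E=[\mathbf e_1,\dots,\mathbf e_d]$. A smaller orthonormal family can be completed to such a matrix without increasing its error. The expert coefficients are
$$X=\mathbf E^\top\mathbf y\sim N(0,\Sigma),\qquad \Sigma=\mathbf E^\top\mathbf K\mathbf E=U\Lambda U^\top ,$$
where $U$ is orthogonal. Define
$$a_i=\Sigma_{ii},\qquad D=\operatorname{diag}(a_1,\dots,a_d),\qquad v_i=\sum_{j\ne i}\Sigma_{ij}^2 .$$

Let $V_1,\dots,V_d$ be independent of one another and of the $g_i$, where $V_i$ selects $\lambda_b$ with probability $U_{ib}^2$. The matrix $(U_{ib}^2)$ is doubly stochastic, and
$$\mathbb EV_i=a_i,\qquad \operatorname{Var}V_i=(\Sigma^2)_{ii}-a_i^2=v_i. \tag{1}$$

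### 2.2 The Top-$k$ Routing Loss

Let $T_k(x)$ be the sum of the $k$ largest of $x_1^2,\dots,x_d^2$, with $T_k(x)=\|x\|_2^2$ for $k\ge d$. The retained energy and the loss of Top-$k$ routing are
$$F_k(\Sigma)=\mathbb E\,T_k(X),\qquad \mathcal L_k(\mathbf E)=\operatorname{tr}\Lambda-F_k(\Sigma).$$
The loss of the PCA dictionary is $\mathcal L_k^*=\operatorname{tr}\Lambda-F_k(\Lambda)$.

Write $N_r(x)=\#\{i:|x_i|>r\}$. Then
$$T_k(x)=\int_0^\infty \min\{k,N_r(x)\}\,2r\,dr. \tag{2}$$
For $1\le k\le d-1$, let $x_{-i}$ be $x$ with its $i$-th entry deleted, and let $\theta(x_{-i})$ be the $k$-th largest magnitude in $x_{-i}$. Then
$$T_k(x)=T_k(x_{-i})+\bigl(x_i^2-\theta(x_{-i})^2\bigr)_+ . \tag{3}$$
Finally, put $\psi(\lambda,r)=\mathbb E(\lambda g^2-r^2)_+$. This function is convex in $\lambda\ge0$, and for $\lambda>0$,
$$\partial_\lambda^2\psi(\lambda,r)=r^3\lambda^{-5/2}\varphi(r/\sqrt\lambda). \tag{4}$$

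### 2.3 The Mallat–Zeitouni Conjecture

**Conjecture 2.1 (Mallat and Zeitouni, 2011).** For every $\mathbf K$, $\mathbf E$ and $k$, we have $\mathcal L_k(\mathbf E)\ge\mathcal L_k^*$. Equivalently, $F_k(\Sigma)\le F_k(\Lambda)$.

## 3. A Budget Perspective

In this section, the competing router may use any selection rule. A *router with average budget $k$* is a random set $\mathcal S\subseteq\{1,\dots,d\}$, depending arbitrarily on $\mathbf y$ and on other random data, with $\mathbb E|\mathcal S|\le k$. This includes thresholding, selection with load-balancing biases, and expert-choice routing over a batch (Zhou et al., 2022).

### 3.1 Two Additional Experts Suffice

**Theorem 3.1 (Optimality of PCA up to Two Experts).** Let $k\ge0$ be an integer. For every covariance $\mathbf K$, every orthonormal dictionary $\mathbf E$, and every router with average budget $k$,
$$\mathbb E\min_{\boldsymbol\alpha}\|\mathbf y-\mathbf E_{\mathcal S}\boldsymbol\alpha\|_2^2\ \ge\ \mathcal L^*_{k+2}.$$
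In particular,
$$\mathcal L^*_{k+2}\ \le\ \min_{\mathbf E}\mathcal L_k(\mathbf E)\ \le\ \mathcal L^*_k .$$

The proof starts from the threshold relaxation that also underlies the bound of Gao, Ji and Liu (2026). We draw the threshold from an order statistic of an independent PCA sample. The loss in the relaxation then becomes a covariance, which is controlled by the density of that same order statistic.

*Proof.* See Appendix A. ∎

### 3.2 Consequences at Equal Budget

**Corollary 3.2.** For every $\mathbf K$, $\mathbf E$ and $k\ge1$,
$$F_k(\Sigma)\le\Bigl(1+\frac2k\Bigr)F_k(\Lambda),\qquad 
\mathcal L_k(\mathbf E)\ge\mathcal L_k^*-\frac4k\,\mathcal L^*_{\lfloor k/2\rfloor}.$$

If $\mathcal L^*_{\lfloor k/2\rfloor}=O(\mathcal L^*_k)$, as happens when the PCA loss follows a power law, then no rotation reduces the loss by more than a fraction $O(1/k)$.

*Proof.* See Appendix A. ∎

## 4. A Decoupling Perspective

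An exact result needs error terms that vanish when $\Sigma$ is diagonal. For $1\le k\le d-1$, we therefore pass through the independent model with covariance $D$:
$$F_k(\Lambda)-F_k(\Sigma)=\underbrace{F_k(\Lambda)-F_k(D)}_{\text{Gain}}-\underbrace{\bigl(F_k(\Sigma)-F_k(D)\bigr)}_{\text{Cost}} . \tag{5}$$

### 4.1 Unequal Variances as a Second-Order Gain

**Theorem 4.1 (Lower Bound on the Gain).** Let $0<\varepsilon\le1$ and $V_i^\varepsilon=a_i+\varepsilon(V_i-a_i)$. Let $\theta_i$ be the $k$-th largest of the $d-1$ numbers
$$\sqrt{V_l^\varepsilon}\,|g_l|\quad(l<i),\qquad \sqrt{a_l}\,|g_l|\quad(l>i).$$
Then
$$\text{Gain}\ \ge\ \sum_{i=1}^d\mathbb E\bigl[\psi(V_i^\varepsilon,\theta_i)-\psi(a_i,\theta_i)\bigr]\ \ge\ 0 .$$

Each summand is a Jensen gap. By (1) and (4), it is of order $v_i$, which is quadratic in the off-diagonal covariances.

*Proof.* See Appendix B. ∎

### 4.2 Correlation as a Third-Order Cost

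Assume that the spectrum of $\Sigma$ lies in $[1,\kappa]$. The same is then true of $\Sigma_s=D+s(\Sigma-D)$ for $0\le s\le1$.

Fix $s$ and a pair $i<j$ with $\Sigma_{ij}\ne0$, and let $\sigma$ be the sign of $\Sigma_{ij}$. Take $X\sim N(0,\Sigma_s)$. Let $z$ consist of its coordinates other than $i$ and $j$, and let $f(\cdot,\cdot\mid z)$ be the conditional density of $(X_i,X_j)$. Define
$$I(z)=\{r>0:N_r(z)=k-1\},\qquad b(r\mid z)=f(r,-\sigma r\mid z)+f(-r,\sigma r\mid z).$$
The interval $I(z)$ contains the levels at which experts $i$ and $j$ compete for the last slot. The function $b$ measures ties whose signs oppose the covariance.

**Theorem 4.2 (Upper Bound on the Cost).** For each such $s,i,j$, there are linear functions $\xi_i,\xi_j$ of $z$, each of variance at most one, such that the quantities
$$J_{ij}(s)=\mathbb E\Bigl[(1+\kappa|\xi_i\xi_j|)\int_{I(z)}r^3\,b(r\mid z)\,dr\Bigr]$$
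satisfy
$$\text{Cost}\ \le\ 4\sum_{i<j:\ \Sigma_{ij}\ne0}|\Sigma_{ij}|\sqrt{v_iv_j}\int_0^1J_{ij}(s)\,ds .$$

The proof uses Gaussian interpolation (Plackett, 1954; Slepian, 1962). The direct interaction of two coefficients can only lower the cost. A positive contribution must come from higher-order interactions, and these supply the extra factor $\sqrt{v_iv_j}$.

*Proof.* See Appendix C. ∎

## 5. Closing the Gap: From Approximate to Exact Optimality

We now compare the two terms in (5).

### 5.1 The Exact Conjecture

**Theorem 5.1 (Exact Optimality of PCA).** There is an absolute constant $C_0$ with the following property. Let $\mathbf K$ be positive definite with condition number $\kappa$, and let $1\le k\le d-1$. Suppose that at least one of the following holds:

1. $k\ge C_0\kappa^{C_0}$;
2. $\log d\ge C_0\kappa^2\log(2\kappa)$;
3. $\kappa\le1+1/C_0$.

Then $\mathcal L_k(\mathbf E)\ge\mathcal L_k^*$ for every orthonormal dictionary $\mathbf E$. Equality holds if and only if the columns of $\mathbf E$ are eigenvectors of $\mathbf K$.

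The competing dictionary need not be close to an eigenbasis. Conditions 1 and 3 do not involve the dimension, and conditions 2 and 3 do not involve the budget. For any fixed bound on the condition number, the conjecture therefore holds for all budgets in all but finitely many dimensions.

*Proof.* See Appendix D. ∎

### 5.2 The Extreme Budgets

At the two ends of the budget range, no assumption on the covariance is needed. The case $k=1$ below is the result of Mallat and Zeitouni (2011).

**Theorem 5.2 (Keeping or Dropping One Expert).** Conjecture 2.1 holds for every covariance when $k=1$ or $k=d-1$. Consequently, it holds in full for $d\le3$.

*Proof.* See Appendix E. ∎

## 6. Conclusion and Discussion

### 6.1 Conclusion

For Gaussian targets, the principal components are within two active experts of the best orthonormal dictionary under the best routing rule. Under any of the conditions of Theorem 5.1, eigenbases are exactly the optimal dictionaries for Top-$k$ routing.

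### 6.2 Discussion

First, an orthogonality penalty takes the same value on all orthonormal dictionaries. In the ranges of Theorem 5.1, the reconstruction loss selects among them those whose coefficients are also uncorrelated across tokens.

Second, variable-budget routing has little to offer in this model. An observed benefit worth more than two experts over the PCA baseline must come from a feature the model lacks, such as clustered data or experts whose directions depend on the input.

Third, $T_k$ is homogeneous of degree two. All statements about fixed budgets therefore extend to centered elliptical targets with finite, nonzero second moment, because changing the radial law multiplies every loss by the same constant.

## Limitations and Future Work

We have not proved Conjecture 2.1 for arbitrary ill-conditioned covariances with $2\le k\le d-2$. The smallest case not fully covered is $d=4$, $k=2$. The constant $C_0$ is effective but large, and we have not optimized it. For very rapidly decaying spectra, two experts can change the loss by a large factor, so Theorem 3.1 does not subsume the bound of Litvak and Tikhomirov (2018). Our results concern the reconstruction model, and we make no empirical claim about trained language models.

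## Appendix A. Proof of Theorem 3.1 and Corollary 3.2

By orthonormality, the reconstruction error is $\|X\|_2^2-\sum_{i\in\mathcal S}X_i^2$. We must show that
$$\mathbb E\sum_{i\in\mathcal S}X_i^2\le F_{k+2}(\Lambda).$$
This is trivial if $k+2>d$, so assume $k+2\le d$.

Let $Y\sim N(0,\Lambda)$ be independent of $(X,\mathcal S)$, and let $\tau$ be its $(k+2)$-th largest magnitude. For $r>0$, write $N_r=N_r(Y)$ and
$$\pi_b(r)=\Pr(|Y_b|>r),\qquad G(r)=\Pr(\tau>r)=\Pr(N_r\ge k+2).$$

**Step 1: a random threshold.** Pointwise,
$$\sum_{i\in\mathcal S}X_i^2\le|\mathcal S|\tau^2+\sum_i(X_i^2-\tau^2)_+ .$$
By Jensen's inequality and double stochasticity,
$$\sum_i\psi(a_i,r)\le\sum_i\mathbb E\psi(V_i,r)=\sum_b\psi(\lambda_b,r)=\int_r^\infty \mathbb EN_u\,2u\,du .$$
Since $\tau$ is independent of $(X,\mathcal S)$, it follows that
$$\mathbb E\sum_{i\in\mathcal S}X_i^2\le\int_0^\infty\bigl[kG(r)+(1-G(r))\,\mathbb EN_r\bigr]2r\,dr. \tag{6}$$

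On the other hand,
$$\mathbb E\min\{k+2,N_r\}=(k+2)G(r)+(1-G(r))\,\mathbb EN_r-\gamma(r),$$
where $\gamma(r)=\operatorname{Cov}(N_r,\mathbf 1\{N_r\ge k+2\})$. By (2) and (6),
$$F_{k+2}(\Lambda)-\mathbb E\sum_{i\in\mathcal S}X_i^2\ge\int_0^\infty\bigl[2G(r)-\gamma(r)\bigr]2r\,dr. \tag{7}$$

**Step 2: bounding the covariance.** Put $\beta_b(r)=\Pr(N_r(Y_{-b})=k+1)$. Independence of the coordinates of $Y$ gives
$$\gamma(r)=\sum_b\pi_b(1-\pi_b)\beta_b,\qquad G'(r)=\sum_b\pi_b'\beta_b .$$
For $u\ge0$, we have $\Pr(|g|\le u)\le2u\varphi(0)$ and $\Pr(|g|>u)\le e^{-u^2/2}$. Multiplying these bounds at $u=r/\sqrt{\lambda_b}$ gives
$$\pi_b(1-\pi_b)\le2u\varphi(u)=-r\pi_b' .$$
If $\lambda_b=0$, both $\pi_b$ and $\pi_b'$ vanish. Hence $\gamma(r)\le-rG'(r)$. Integration by parts yields
$$\int_0^\infty\gamma(r)\,2r\,dr\le-\int_0^\infty2r^2G'(r)\,dr=\int_0^\infty2G(r)\,2r\,dr .$$
The right side of (7) is therefore nonnegative, which proves Theorem 3.1.

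**Step 3: the corollary.** The ratio $T_k(x)/k$ is nonincreasing in $k$. Thus
$$F_k(\Sigma)\le F_{k+2}(\Lambda)\le(1+2/k)F_k(\Lambda).$$
Let $t_l$ be the expected $l$-th largest squared coordinate of $Y$, with $t_l=0$ for $l>d$. Then $\mathcal L_k^*-\mathcal L_{k+2}^*\le2t_{k+1}$, while
$$\mathcal L^*_{\lfloor k/2\rfloor}\ge\sum_{l=\lfloor k/2\rfloor+1}^{k}t_l\ge\frac k2\,t_{k+1}.$$
Together with $\mathcal L_k(\mathbf E)\ge\mathcal L^*_{k+2}$, these give the second inequality. ∎

## Appendix B. Proof of Theorem 4.1

We first use a comparison that goes back to Hoeffding (1956). For independent Bernoulli variables $\zeta_i$ with means $p_i$, put
$$H(p)=\mathbb E\min\Bigl\{k,\sum_i\zeta_i\Bigr\}.$$
The function $H$ is symmetric and affine in each variable, and for $i\ne j$,
$$\partial_i\partial_jH=-\Pr\Bigl(\sum_{l\ne i,j}\zeta_l=k-1\Bigr)\le0 .$$
Moving two entries towards each other while preserving their sum increases their product, so it cannot increase $H$. If $W$ is doubly stochastic, then $Wp$ is obtained from $p$ by finitely many such moves and permutations. Hence $H(Wp)\le H(p)$.

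Now $\Pr(\sqrt{V_i}|g_i|>r)=\sum_bU_{ib}^2\Pr(\sqrt{\lambda_b}|g|>r)$. Applying the comparison at each $r$ and integrating as in (2), we obtain
$$F_k(\Lambda)\ge\mathbb E\,T_k\bigl((\sqrt{V_i}\,g_i)_i\bigr).$$

For fixed $g_1,\dots,g_d$, the map $\Theta(u)=T_k((\sqrt{u_i}g_i)_i)$ is a maximum of linear functions of $u\in\mathbb R_+^d$, so it is convex. Since $\mathbb EV=a$,
$$\mathbb E_V\Theta(V^\varepsilon)\le(1-\varepsilon)\Theta(a)+\varepsilon\,\mathbb E_V\Theta(V)\le\mathbb E_V\Theta(V).$$
Therefore $\text{Gain}\ge\mathbb E[\Theta(V^\varepsilon)-\Theta(a)]$.

Replace $a_i$ by $V_i^\varepsilon$ for $i=1,\dots,d$ in turn. The threshold $\theta_i$ is independent of $(V_i,g_i)$. By (3), the $i$-th replacement changes the expectation by $\mathbb E[\psi(V_i^\varepsilon,\theta_i)-\psi(a_i,\theta_i)]$. Conditionally on $\theta_i$, this is nonnegative by Jensen's inequality. ∎

## Appendix C. Proof of Theorem 4.2

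**Step 1: interpolation.** The density $\phi_s$ of $N(0,\Sigma_s)$ satisfies
$$\partial_s\phi_s=\sum_{i<j}\Sigma_{ij}\,\partial_i\partial_j\phi_s .$$
Since $T_k(x)\le\|x\|_2^2$ and the derivatives of $\phi_s$ have Gaussian decay, we may differentiate under the integral and apply Fubini's theorem in (2).

Fix $r$, a pair $i<j$, and the remaining coordinates $z$. With $\chi_i=\mathbf 1\{|x_i|>r\}$,
$$\min\{k,N_r(x)\}=c_0(z)+c_1(z)(\chi_i+\chi_j)-\mathbf 1\{N_r(z)=k-1\}\,\chi_i\chi_j .$$
The first two terms integrate to zero against $\partial_i\partial_j\phi_s$ in the variables $x_i,x_j$. For the last term,
$$\iint\chi_i\chi_j\,\partial_i\partial_j\phi_s\,dx_i\,dx_j=\sum_{\epsilon,\epsilon'=\pm1}\epsilon\epsilon'\,\phi_s(\epsilon r,\epsilon'r,z).$$
Put $b^+(r\mid z)=f(r,\sigma r\mid z)+f(-r,-\sigma r\mid z)$. We obtain
$$\frac d{ds}F_k(\Sigma_s)=\sum_{i<j}|\Sigma_{ij}|\;\mathbb E\int_{I(z)}\bigl[b(r\mid z)-b^+(r\mid z)\bigr]2r\,dr. \tag{8}$$

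**Step 2: comparing the two kinds of ties.** Let $B=\Sigma_s^{-1}$, so that $\|B\|\le1$ in operator norm. Put
$$h_i=\sum_{l\ne i,j}B_{il}z_l,\qquad h_j=\sum_{l\ne i,j}B_{jl}z_l .$$
Then
$$f(x_i,x_j\mid z)\propto\exp\bigl(-\tfrac12B_{ii}x_i^2-\tfrac12B_{jj}x_j^2-B_{ij}x_ix_j-h_ix_i-h_jx_j\bigr), \tag{9}$$
and therefore
$$\frac{b^+}{b}=e^{-2\sigma B_{ij}r^2}\,\frac{\cosh\bigl(r(h_i+\sigma h_j)\bigr)}{\cosh\bigl(r(h_i-\sigma h_j)\bigr)} .$$
The function $\log\cosh(u+u')-\log\cosh(u-u')$ vanishes on both axes, and its mixed derivative lies in $[0,2]$. Its absolute value is thus at most $2|uu'|$. Hence
$$\log(b^+/b)\ge-2r^2\bigl(\sigma B_{ij}+|h_ih_j|\bigr). \tag{10}$$

**Step 3: the size of the interactions.** Let $A=\Sigma-D$. Its $i$-th column has norm $\sqrt{v_i}$. The resolvent identity gives
$$B=D^{-1}-sBAD^{-1}=D^{-1}-sD^{-1}AD^{-1}+s^2D^{-1}ABAD^{-1}.$$
Since $a_i,a_j\ge1$, the second expression yields
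$$\sigma B_{ij}=\frac{-s|\Sigma_{ij}|+\sigma s^2(ABA)_{ij}}{a_ia_j}\le\sqrt{v_iv_j}.$$
The first expression shows that the $i$-th column of $B-D^{-1}$ has norm at most $\sqrt{v_i}$. Hence $\operatorname{Var}h_i\le\kappa v_i$.

Set $\xi_i=h_i/\sqrt{\kappa v_i}$, and define $\xi_j$ in the same way. By (10) and $1-e^{-u}\le u$,
$$b-b^+\le2r^2\sqrt{v_iv_j}\,(1+\kappa|\xi_i\xi_j|)\,b .$$
Substitute this into (8) and integrate over $s$. ∎

## Appendix D. Proof of Theorem 5.1

Scale $\mathbf K$ so that its spectrum lies in $[1,\kappa]$. Then $1\le a_i\le\kappa$, and $v_i\le(\kappa-1)^2$ by (1). Put
$$\ell=\kappa\log(3d),\qquad \bar k=d-k,\qquad w=\min\{k,\bar k\},\qquad \Delta=4\ell^3\sqrt w .$$
Note that $\ell\ge\kappa$, $d\le e^\ell$, and $\Delta\ge22\sqrt w$.

The letters $C$ and $c$ denote positive absolute constants that may change between lines. **We write $A\lesssim B$, or $B\gtrsim A$, to mean $A\le C\ell^CB$.** Call the budget *large* if $k\ge64\ell^8$, and *small* otherwise.

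We use the following Gaussian Hölder inequality (Chen, Dafnis and Paouris, 2015, Theorem 1). If $X$ is a centered Gaussian vector whose covariance $S$ satisfies $S\preceq\kappa\operatorname{diag}(S)$, then for nonnegative measurable functions $f_l$,
$$\mathbb E\prod_lf_l(X_l)\le\prod_l\bigl(\mathbb Ef_l(X_l)^\kappa\bigr)^{1/\kappa}. \tag{11}$$
It applies to every $\Sigma_s$, because $\Sigma_s\preceq\kappa I\preceq\kappa D$.

### Step 1: two reference levels

Let $p_i(r)=\Pr(\sqrt{a_i}|g|>r)$, $q_i=-p_i'$, and $m=\sum_ip_i$. Each $q_i$ is decreasing, and $q_i(r)\le e^{-r^2/(2\kappa)}$. The standard Mills ratio bounds
$$\max\{u,\tfrac12\}\le\frac{2\varphi(u)}{\Pr(|g|>u)}\le1+u\qquad(u\ge0)$$
give
$$\max\Bigl\{\frac r\kappa,\frac1{2\sqrt\kappa}\Bigr\}\,p_i(r)\le q_i(r)\le(1+r)\,p_i(r). \tag{12}$$
In particular, $m(r)e^{r^2/(2\kappa)}$ is nonincreasing.

Define $0\le r_-<r_+$ by
$$m(r_-)=\min\{d,k+\Delta\},\qquad 
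m(r_+)=\begin{cases}k-\Delta&\text{for a large budget},\\ 1/4&\text{for a small budget}.\end{cases}$$
For a large budget, $\Delta\le k/(2\ell)\le k/(2\kappa)$. Thus $m(r_+)\ge1/4$ in both cases, and
$$r_+^2\le2\kappa\log(4d)\le3\ell .$$

Put $\Gamma=(m(r_-)/m(r_+))^\kappa$. The monotonicity just noted gives $e^{(r_+^2-r_-^2)/2}\le\Gamma$. Hence
$$q_i(r_-)\le\Gamma q_i(r_+),\qquad 
\Gamma\le\begin{cases}3&\text{for a large budget},\\ (C\ell^8)^\kappa&\text{for a small budget}.\end{cases} \tag{13}$$

We also have $d\Pr(|g|>r_-)\le m(r_-)\lesssim k$. The Mills ratio bound then gives $e^{-r_-^2/2}\lesssim k/d$. Together with (12), this shows that
$$\sum_iq_i(r_-)\lesssim k,\qquad \max_iq_i(r_-)\lesssim(k/d)^{1/\kappa}. \tag{14}$$

### Step 2: the gain

Apply Theorem 4.1 with $\varepsilon=1/(2\ell^2)$, and put $\eta=1/(2\ell)$. Then $|V_l^\varepsilon/a_l-1|\le\eta$ for every $l$. Let $\theta_i^0$ be the $k$-th largest of the numbers $\sqrt{a_l}|g_l|$ with $l\ne i$. It follows that
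$$(1-\eta)(\theta_i^0)^2\le\theta_i^2\le(1+\eta)(\theta_i^0)^2 .$$

We claim that
$$\Pr\bigl(\bar k/(4d)\le\theta_i^0\le r_+\bigr)\ge1/2. \tag{15}$$
The variable $\theta_i^0$ is also the $\bar k$-th smallest of its $d-1$ numbers. Each of them is at most $r$ with probability at most $r$. Markov's inequality therefore gives $\Pr(\theta_i^0<\bar k/(4d))\le1/4$.

If $\theta_i^0>r_+$, then at least $k$ of the numbers $\sqrt{a_l}|g_l|$ exceed $r_+$. For a small budget, this has probability at most $m(r_+)=1/4$. For a large budget, the number of exceedances among all $d$ coordinates has mean $k-\Delta$ and variance at most $w+\Delta$. Chebyshev's inequality bounds the probability by $(w+\Delta)/\Delta^2\le1/4$. This proves (15).

On the event in (15), for every $\lambda$ with $|\lambda/a_i-1|\le\eta$,
$$\frac{\theta_i^2}{\lambda}\le(1+4\eta)\frac{r_+^2}{a_i}\le\frac{r_+^2}{a_i}+6 .$$
By (4), we then have $\partial_\lambda^2\psi(\lambda,\theta_i)\gtrsim(\bar k/d)^3q_i(r_+)$.

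Condition on $\theta_i$ and $\theta_i^0$, which are jointly independent of $V_i$. On the event in (15), apply Taylor's theorem with $\mathbb EV_i^\varepsilon=a_i$ and $\operatorname{Var}V_i^\varepsilon=\varepsilon^2v_i$. Off that event, the conditional Jensen gap is nonnegative. We conclude that
$$\text{Gain}\gtrsim(\bar k/d)^3\sum_iv_i\,q_i(r_+). \tag{16}$$

### Step 3: locating the interval $I(z)$

Fix $s,i,j$ as in Section 4.2. We construct an event $\mathcal G$, depending only on $z$, such that $\Pr(\mathcal G^c)\lesssim e^{-c\ell^2}$ and, on $\mathcal G$,
$$|\xi_i|,|\xi_j|\le\ell,\qquad I(z)\subseteq[r_-,\infty),\qquad 
\int_{I(z)\cap[0,\ell^2]}r^3\,dr\lesssim\frac{(\bar k/d)^3}{k}. \tag{17}$$

The first property fails with probability at most $4e^{-\ell^2/2}$.

By (11), the moment generating function of $(N_r(X)-m(r))/\kappa$ is at most the $1/\kappa$-th power of that of the centered count for independent coordinates. The usual exponential-moment proof of Bernstein's inequality therefore gives
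$$\Pr\bigl(|N_r(X)-m(r)|\ge\Delta/2\bigr)\le2\exp\Bigl(-\frac{\Delta^2}{8\kappa(w+7\Delta/6)}\Bigr)\le2e^{-\ell^2/3} \tag{18}$$
whenever $|m(r)-k|\le\Delta$. Here we used
$$\sum_lp_l(1-p_l)\le\min\{m,d-m\}\le w+\Delta .$$

The second property in (17) is trivial if $r_-=0$. Otherwise, outside the event in (18) at $r=r_-$, we have $N_{r_-}(z)\ge k+\Delta/2-2\ge k$. This implies the second property.

For a small budget, the third property is automatic, since $k\lesssim1$ and $\bar k/d\ge1/(k+1)$.

Suppose that the budget is large. Outside the event in (18) at $r=r_+$, we have $N_{r_+}(z)\le k-2$, so $I(z)\subseteq[0,r_+]$. Since $r_+^2\le3\ell$,
$$d\,r_+\lesssim d\Pr(|g|\le r_+/\sqrt\kappa)\le d-m(r_+)=\bar k+\Delta\lesssim\bar k .$$
Thus $r_+\lesssim\bar k/d$.

It remains to bound the length of $I(z)$. Cut $[0,r_+]$ into consecutive open cells of length $\delta=\ell^4/k$, ignoring a final incomplete cell. By (12) and the monotonicity of the $q_l$, each cell $Q$ satisfies
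$$\sum_l\Pr(|X_l|\in Q)\ge\delta\sum_lq_l(r_+)\ge\frac{\ell^4}{4\sqrt\kappa}.$$
By (11), the probability that $Q$ contains no $|z_l|$ is at most
$$\exp\Bigl(-\frac1\kappa\Bigl(\frac{\ell^4}{4\sqrt\kappa}-2\Bigr)\Bigr)\le Ce^{-\ell^2/4}.$$
There are at most $r_+k\lesssim e^\ell$ cells. So all cells are occupied, except with probability $\lesssim e^{-c\ell^2}$. The interior of $I(z)$ contains no $|z_l|$, so its length is then at most $3\delta\lesssim1/k$. This proves the third property.

### Step 4: the cost

We first record two bounds:
$$b(r\mid z)\le1,\qquad \mathbb E\,b(r\mid z)\le\kappa\,q_i(r)q_j(r). \tag{19}$$
The first holds because the conditional precision matrix in (9) is at most the identity, so $f\le1/(2\pi)$.

For the second, $\mathbb Eb(r\mid z)$ is twice the marginal density of $(X_i,X_j)$ at $(r,-\sigma r)$. Put $t=s|\Sigma_{ij}|$. The covariance of this pair has determinant $a_ia_j-t^2\ge1$. Its inverse quadratic form at that point is
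$$r^2\,\frac{a_i+a_j+2t}{a_ia_j-t^2}\ge\frac{r^2}{a_i}+\frac{r^2}{a_j}.$$
This proves (19).

We split $J_{ij}(s)$ into three parts.

*The range $r>\ell^2$.* By Cauchy–Schwarz and (19),
$$\mathbb E\bigl[(1+\kappa|\xi_i\xi_j|)\,b(r\mid z)\bigr]\le C\kappa\bigl(\mathbb Eb(r\mid z)\bigr)^{1/2}\lesssim e^{-r^2/(2\kappa)} .$$
This range contributes $\lesssim e^{-c\ell^2}$.

*The range $r\le\ell^2$, on $\mathcal G^c$.* Since $b\le1$, Cauchy–Schwarz shows that the contribution is $\lesssim\Pr(\mathcal G^c)^{1/2}\lesssim e^{-c\ell^2}$.

*The range $r\le\ell^2$, on $\mathcal G$.* Here $|h_i|,|h_j|\lesssim1$. Formula (9) gives
$$|\partial_r\log b(r\mid z)|\le4r+|h_i|+|h_j|\lesssim1\qquad(0\le r\le\ell^2+1).$$
Consequently, for $r_-\le r\le\ell^2$,
$$b(r\mid z)\lesssim\int_r^{r+1}b(u\mid z)\,du\le\int_{r_-}^{\ell^2+1}b(u\mid z)\,du .$$
The last integral does not depend on $r$. By (19) and the monotonicity of the $q_l$, its expectation is $\lesssim q_i(r_-)q_j(r_-)$. By (17), this part contributes
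$$\lesssim\frac{(\bar k/d)^3}{k}\,q_i(r_-)q_j(r_-).$$

The last displayed expression is at least $e^{-C\ell}$, because $d\le e^\ell$ and $r_-^2\le3\ell$. It therefore absorbs the first two parts. Writing $q_i=q_i(r_-)$, Theorem 4.2 gives
$$\text{Cost}\lesssim\frac{(\bar k/d)^3}{k}\sum_{i\ne j}|\Sigma_{ij}|\sqrt{v_iv_j}\;q_iq_j. \tag{20}$$

### Step 5: comparison

By Cauchy–Schwarz,
$$\sum_{i\ne j}|\Sigma_{ij}|\sqrt{v_iv_j}\,q_iq_j
\le\Bigl(\sum_{i\ne j}\Sigma_{ij}^2q_iq_j\Bigr)^{1/2}\sum_iv_iq_i
\le(\kappa-1)\Bigl(\max_jq_j\sum_iq_i\Bigr)^{1/2}\sum_iv_iq_i .$$
Combining this with (13), (14), (16) and (20), we obtain
$$\text{Cost}\le\rho\cdot\text{Gain},\qquad 
\rho=C\ell^C(\kappa-1)\,\Gamma\,k^{-1/2}(k/d)^{1/(2\kappa)}. \tag{21}$$
Since $\kappa\ge1$, the bounds on $\Gamma$ give
$$\rho\le(\kappa-1)(C\ell)^{C\kappa}d^{-1/(2\kappa)}\quad\text{for every budget}, \tag{22}$$
$$\rho\le C\ell^Ck^{-1/2}\quad\text{for a large budget}. \tag{23}$$

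We check that $\rho\le1/2$ under each hypothesis.

- **Condition 2.** By (22), it suffices that $\log d\ge C\kappa^2\log(C\kappa\log(3d))$. This holds whenever $\log d\ge C_1\kappa^2\log(2\kappa)$, for a sufficiently large absolute constant $C_1$.
- **Condition 1.** By the preceding case, we may assume that $\log d<C_1\kappa^2\log(2\kappa)$. Then $\ell\le C\kappa^4$. For $C_0$ large enough, $k\ge C_0\kappa^{C_0}$ makes the budget large and the right side of (23) at most $1/2$.
- **Condition 3.** For $\kappa\le2$, the factor $(C\ell)^{C\kappa}d^{-1/(2\kappa)}$ in (22) is bounded by an absolute constant, uniformly in $d$. Hence $\rho\le C(\kappa-1)\le1/2$ for $C_0$ large enough.

In each case, (5) gives
$$\mathcal L_k(\mathbf E)-\mathcal L_k^*\ge\tfrac12\,\text{Gain}\ge0 .$$
By (16), the gain is strictly positive unless every $v_i$ vanishes. This happens exactly when $\Sigma$ is diagonal, that is, when $\mathbf E$ is an eigenbasis. In that case $\Sigma$ is a rearrangement of $\Lambda$, and equality holds. ∎

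## Appendix E. Proof of Theorem 5.2

Šidák's inequality states that a centered Gaussian vector satisfies
$$\Pr\bigl(\max_i|X_i|\le r\bigr)\ge\prod_i\Pr(|X_i|\le r).$$
Thus the cost in (5) is nonpositive for $k=1$. The gain is nonnegative by Theorem 4.1, which proves this case.

For $k=d-1$, the loss is $\mathbb E\min_iX_i^2$. By continuity, we may assume that $\Sigma$ is positive definite. Write $\Sigma=LL^\top$, with $L$ lower triangular and $L_{ii}>0$.

Given $X_1,\dots,X_{i-1}$, the variable $X_i$ is Gaussian with variance $L_{ii}^2$. Its conditional probability of lying outside $[-r,r]$ is smallest when its conditional mean is zero. Successive conditioning gives
$$\Pr\bigl(\min_i|X_i|>r\bigr)\ge\prod_i\Pr(L_{ii}|g|>r).$$

The matrix $L$ has eigenvalues $L_{ii}$ and singular values $\sqrt{\lambda_i}$. By the inequalities of Weyl (1949), the vector $(\log L_{ii})_i$ is majorized by $(\log\sqrt{\lambda_i})_i$.

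The density of $\log|g|$ is proportional to $\exp(u-e^{2u}/2)$, which is log-concave. Its survival function is therefore log-concave, so $u\mapsto\log\Pr(e^u|g|>r)$ is concave. Majorization now gives
$$\prod_i\Pr(L_{ii}|g|>r)\ge\prod_i\Pr(\sqrt{\lambda_i}|g|>r)=\Pr\bigl(\min_i\sqrt{\lambda_i}|g_i|>r\bigr).$$
Integrating against $2r\,dr$ proves $\mathcal L_{d-1}(\mathbf E)\ge\mathcal L_{d-1}^*$.

The budgets $k=0$ and $k\ge d$ are trivial, so all budgets are covered when $d\le3$. ∎
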